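# Binary Search and Capacity Scaling for the Simple Equal Flow Problem: A Shorter Proof and a Partial Repair

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The simple equal flow problem asks for a minimum cost flow in which K designated arcs carry a common amount. Consider a network with n nodes, m arcs, real costs, and integer capacities and supplies bounded by U. Ahuja, Orlin, Sechi and Zuddas stated that the problem can be solved (A) by O(log(nU)) minimum cost flow computations, and (B) in O(m(m + n log n) log(nU)) time.

We give a short proof of (A) at full strength. We then show by example that the key step in the working paper's proof of (B) is false, and we repair (B) in part. We prove a deterministic bound that exceeds (B) by a factor of log(2K), and an expected bound of O(√(nm log n) (m + n log n) log(2K) log(nU)). Thus (B) holds when K is bounded, and it holds in expectation when m ≥ n log³n. We do not prove (B) in general.

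## 1. INTRODUCTION

Let G = (N, A) be a directed network with n nodes and m arcs. Arc (i, j) has a real cost $c_{ij}$ and an integer capacity $u_{ij} \le U$. Node i has an integer supply b(i) with $|b(i)| \le U$, and the supplies sum to zero. Given a set R of K ≥ 1 arcs, the *simple equal flow problem* is:

$$\text{Minimize } \sum_{(i,j)\in A} c_{ij}x_{ij} \tag{1a}$$

subject to

$$\sum_{j:(i,j)\in A} x_{ij} - \sum_{j:(j,i)\in A} x_{ji} = b(i) \quad (i \in N), \tag{1b}$$

$$0 \le x_{ij} \le u_{ij} \quad ((i,j)\in A), \tag{1c}$$

$$x_{ij} \text{ takes the same value on all arcs of } R. \tag{1d}$$

We assume that there are no parallel arcs or isolated nodes, so that $n/2 \le m \le n^2$. Arithmetic operations, including rounding of flow values, take unit time. Logarithms have base 2.

Ahuja, Orlin, Sechi and Zuddas [1997, 1999] introduced the problem to model a water system that must deliver the same amount of drinking water in every period. Earlier, Ali, Kennington and Shetty [1988] had studied equality constraints on many separate pairs of arcs. Ahuja et al. treat the common flow as a parameter and state two polynomial bounds:

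- **(A)** Binary search solves (1) with O(log(nU)) calls to any minimum cost flow algorithm.
- **(B)** Capacity scaling solves (1) in O(m(m + n log n) log(nU)) time.

These are the forms given in their abstracts. In the 1997 working paper, Theorem 1 prints (A) with O(m log U) calls, and Theorem 2 prints (B) with log U in place of log(nU).

We prove (A) in full (Theorem 1). The earlier proof draws on the structure of simplex bases, and it computes one-sided slopes by solving auxiliary flow problems. Ours uses one observation about cuts and then only compares objective values.

**For (B) we fall short of the stated theorem.** The working paper derives (B) from its Property 4, and Section 3.2 gives a counterexample to that property. The example refutes the argument, not the bound. We have not seen the proof in the 1999 journal version.

We replace Property 4 by a correct lemma and obtain (B) with an extra factor of log(2K) (Theorem 2). This improves only modestly on combining (A) with the algorithm of Orlin [1993], which gives an extra factor of log n. Random rounding then recovers (B) in expectation whenever m ≥ n log n log²(2K) (Theorem 3). Sparser networks with unbounded K remain unsettled here. For polynomially bounded integer data, (A) and the algorithm of Chen et al. [2022] already give $m^{1+o(1)}$ time, so the unsettled case matters only for real costs or large data.

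Several ideas below come from earlier work.

- The parametric formulation, the bound K on denominators, and the reduction in Section 4 are due to Ahuja et al.
- Haese, Heller and Krumke [2021] locate breakpoints by cuts in a maximum flow variant of the problem, much as we do in Lemma 1.
- The level set argument in Lemma 3 is a standard device of discrete convex analysis (Murota [2003]).
- Lemma 4 is a form of the scaling phase of Edmonds and Karp [1972].
- Lemma 5 combines random sampling for cuts (Karger [1999]) with a count of sign patterns in the manner of Vapnik and Chervonenkis [1971].

## 2. PROBLEM REFORMULATION

### 2.1 The Parametric Problem

Let $S = A - R$, $c_R = \sum_{(i,j)\in R} c_{ij}$, and $u_R = \min_{(i,j)\in R} u_{ij}$. Let d(i) be the number of arcs of R leaving i minus the number entering i. For a node vector g and $T \subseteq N$, write $g(T) = \sum_{i\in T} g(i)$. Then d(T) is an integer, $|d(T)| \le K$, and d(N) = 0.

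For each node $i \ne 1$, add to S two uncapacitated *artificial arcs* (1, i) and (i, 1) of cost

$$M = 1 + K\Gamma, \qquad \text{where } \Gamma = \sum_{(i,j)\in A} |c_{ij}|\,u_{ij}.$$

From now on m counts these arcs too, which multiplies it by at most 5. Let $\mathcal N$ be the node-arc incidence matrix of (N, S). Fixing the flow on R at λ leaves the minimum cost flow problem P(λ):

$$z(\lambda) = \min\{cx + c_R\lambda : \mathcal N x = b - \lambda d,\ 0 \le x \le u\}. \tag{2}$$

The function z is finite, convex and piecewise linear. Let $\lambda^*$ be its smallest minimizer on $[0, u_R]$. For λ in this range, an optimal flow puts at most (m + 1)U on each artificial arc, so a subroutine that needs finite capacities can use this bound.

### 2.2 Potentials and Excesses

A *flow* is any vector x with $0 \le x \le u$. Its *imbalance* at λ is $e = b - \lambda d - \mathcal N x$, and its *total excess* is

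$$E = \sum_i \max\{e(i), 0\} = \max_T |e(T)|.$$

The flow is feasible for P(λ) exactly when E = 0.

Node potentials π define reduced costs $c^\pi_{ij} = c_{ij} - \pi(i) + \pi(j)$. The pair (x, π) is *complementary* if x is at its lower bound wherever $c^\pi_{ij} > 0$ and at its upper bound wherever $c^\pi_{ij} < 0$. By duality, every P(λ) has a complementary pair with E = 0, and the flow in such a pair is optimal. We call it an *optimal pair*.

Put $\sigma(\pi) = c_R - \sum_i d(i)\pi(i)$. A feasible flow y of P(μ) has objective value $c^\pi y + \pi b + \mu\,\sigma(\pi)$. Among all flows, those complementary with π minimize $c^\pi y$. This proves the following.

**Property 1.** *If (x, π) is an optimal pair for P(λ), then $z(\mu) \ge z(\lambda) + \sigma(\pi)(\mu - \lambda)$ for every μ. Equality holds if P(μ) has a feasible flow complementary with π.*

Suppose some flow is complementary with π, and let $F_\pi(T)$ be the supremum of the net outflow from T over such flows. Each arc crossing the cut contributes one of its two bounds, selected by its direction and by the sign of its reduced cost. Hence $F_\pi(T)$ is an integer or +∞. The max-flow min-cut theorem, in its supply-demand form (Gale [1957]), now reads as follows.

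**Property 2.** *The least total excess of a flow complementary with π is*

$$\max_{T \subseteq N}\ \{b(T) - \lambda d(T) - F_\pi(T)\}.$$

*One maximum flow computation finds a flow attaining it, and this flow is integer if the data are.*

### 2.3 The Optimal Parameter

A number is *K-fractional* if it equals p/q for integers p and q with $1 \le q \le K$. Two distinct such numbers differ by at least $1/K^2$. If an interval contains only one of them, we can find it in O(K) time by trying each q.

**Lemma 1.** *The number $\lambda^*$ is K-fractional.*

**Proof.** Suppose not. Then $0 < \lambda^* < u_R$. Take an optimal pair (x, π) for $P(\lambda^*)$. By Property 2,

$$\lambda^* d(T) \ge b(T) - F_\pi(T) \quad \text{for all } T.$$

If $d(T) \ne 0$, the inequality is strict, since equality would make $\lambda^*$ K-fractional. All the inequalities therefore survive a small change of $\lambda^*$. By Properties 2 and 1, z is linear near $\lambda^*$, so $\lambda^*$ is not the smallest minimizer. ♦

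**Lemma 2.** *If (1) is feasible, then no optimal flow of $P(\lambda^*)$ uses an artificial arc. Any such optimal flow, with $\lambda^*$ on R, solves (1).*

**Proof.** Write $\lambda^* = p/q$ with $q \le K$. By the integrality theorem, the vertices of $P(\lambda^*)$ are integer multiples of 1/q. A vertex that uses artificial arcs pays at least $M/K > \Gamma$ for them. Compared with a feasible solution of (1), it saves at most Γ on the original arcs, so it is not optimal. Since M > 0, the optimal flows form a bounded face, and each is a convex combination of optimal vertices. Finally, $z(\lambda^*)$ is a lower bound for (1). ♦

It therefore suffices to find $\lambda^*$ and solve $P(\lambda^*)$. If the resulting flow uses an artificial arc, then (1) is infeasible.

## 3. PARAMETRIC ALGORITHMS

### 3.1 Binary Search Algorithm

Let $\delta = 1/(2K^2)$, and consider the grid $0, \delta, 2\delta, \dots, u_R$. By convexity, $z(\lambda + \delta) - z(\lambda)$ is nondecreasing in λ. Binary search therefore finds the first grid point $\hat\lambda < u_R$ at which this difference is nonnegative. If there is none, set $\hat\lambda = u_R$. The search makes at most $\lceil \log(2K^2U + 1) \rceil$ comparisons, and each comparison evaluates z twice.

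If $\hat\lambda > 0$, then $z(\hat\lambda - \delta) > z(\hat\lambda)$. If $\hat\lambda < u_R$, then $z(\hat\lambda + \delta) \ge z(\hat\lambda)$. Convexity gives

$$\hat\lambda - \delta < \lambda^* < \hat\lambda + \delta.$$

This open interval has length $1/K^2$, so by Lemma 1, $\lambda^*$ is the only K-fractional number in it. One further call solves $P(\lambda^*)$. Every subproblem has integer supplies and capacities after multiplication by an integer at most $2K^2$. We have proved (A).

**Theorem 1.** *The simple equal flow problem can be solved with at most $2\lceil \log(2K^2U+1) \rceil + 1 = O(\log(nU))$ calls to any minimum cost flow algorithm, and O(m) further work per call.*

### 3.2 A Gap in the Earlier Scaling Argument

The Δ-scaled problem of Ahuja et al. [1997] rounds capacities down to multiples of Δ and restricts λ to multiples of Δ. Let $z^\Delta$ be its cost function and $L^\Delta$ its best parameter. Their Property 4 asserts that $|L^\Delta - L^{2\Delta}| \le \Delta$. Its proof uses the claim that $z^\Delta$ and $z^{2\Delta}$ agree at multiples of 2Δ, but the two problems have different capacities.

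Take nodes $s, t, v_1, \dots, v_4$, all with zero supply, and the following arcs.

| Arc | Capacity | Cost |
|---|---|---|
| $(s, v_k)$, k = 1, …, 4 | 1 | −1 |
| $(v_k, t)$, k = 1, …, 4 | 1 | 0 |
| (s, t) | 4 | 1 |
| (t, s), the only arc of R | 4 | 0 |

For Δ = 4 and Δ = 2, the unit arcs vanish, so $z^\Delta(\lambda) = \lambda$ and $L^\Delta = 0$. For Δ = 1, we have $z^\Delta(\lambda) = -\lambda$ and $L^\Delta = 4$. Thus Property 4 fails.

An algorithm that moves λ by at most Δ in each phase never passes 2 on this instance, although $\lambda^* = 4$. Using more paths makes the gap arbitrarily large, and subdividing (t, s) gives examples for every K.

### 3.3 Locating the Optimum from an Infeasible Flow

The following lemma takes the place of Property 4. It says that we may test a value of λ without solving P(λ) exactly.

**Lemma 3.** *Let (x, π) be complementary, with total excess E at some $\lambda \in [0, u_R]$. If σ(π) < 0, then $\lambda^* \ge \lambda - E$. If σ(π) ≥ 0, then $\lambda^* \le \lambda + E$.*

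**Proof.** Let $|\mu - \lambda| > E$, and let (y, ρ) be an optimal pair for P(μ). Consider a level set

$$T = T_t = \{i : \pi(i) - \rho(i) > t\}.$$

An arc leaving T has $c^\pi_{ij} < c^\rho_{ij}$. Hence $c^\pi_{ij} < 0$ or $c^\rho_{ij} > 0$, and in either case $x_{ij} \ge y_{ij}$. Symmetrically, $x_{ij} \le y_{ij}$ on arcs entering T. Comparing net outflows from T gives

$$b(T) - \lambda d(T) - e(T) \ge b(T) - \mu d(T),$$

so $(\mu - \lambda)d(T) \ge e(T) \ge -E$. Since d(T) is an integer and $|\mu - \lambda| > E$, it follows that $(\mu - \lambda)d(T) \ge 0$. Because d(N) = 0,

$$\int_{-\infty}^{\infty} d(T_t)\,dt = \sum_i d(i)(\pi(i) - \rho(i)) = \sigma(\rho) - \sigma(\pi).$$

Therefore

$$(\mu - \lambda)(\sigma(\rho) - \sigma(\pi)) \ge 0. \tag{3}$$

Suppose σ(π) < 0 and $\lambda^* < \mu < \lambda - E$. Then σ(ρ) < 0 by (3), and Property 1 gives $z(\lambda^*) > z(\mu)$. Suppose instead σ(π) ≥ 0 and $\lambda + E < \mu < \lambda^*$. Then σ(ρ) ≥ 0, and $z(\lambda^*) \ge z(\mu)$. Both conclusions contradict the definition of $\lambda^*$, so no such μ exists. ♦

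### 3.4 Capacity Scaling Algorithm

We use the standard successive shortest path step (Ahuja, Magnanti and Orlin [1993], Section 9.7). Given a complementary pair, compute distances from a node k in the residual network, using reduced costs as lengths. Subtract these distances from π, and augment along a shortest path from k within its residual capacity. The pair remains complementary. One step takes O(m + n log n) time (Fredman and Tarjan [1987]). The artificial arcs ensure that every node is reachable.

Put H = n + m. The procedure in Figure 1 works at a fixed λ.

```
procedure halve(ε);
begin
    Δ := ε/H;
    (a) round both bounds of each arc (i, j), up or down, to the grid
        x_ij + ΔZ, keeping bounds that are infinite or already on it;
    (b) while there are nodes k, l with e(k) ≥ Δ and e(l) ≤ −Δ do
            send Δ units from k to l by a shortest path step;
    (c) restore the true bounds; set x_ij to 0 if its reduced cost is
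        positive, to u_ij if it is negative, and otherwise to the
        nearest point of [0, u_ij];
end;
```

**Figure 1. Halving the total excess.**

**Lemma 4.** *Given a complementary pair with E ≤ 2ε, halve(ε) returns a complementary pair with E ≤ ε after at most 2H shortest path steps.*

**Proof.** Since $x_{ij}$ lies on its own grid, it stays between the rounded bounds, and a bound equal to $x_{ij}$ does not move. So the pair is complementary for the rounded bounds. Throughout (b), all finite residual capacities are multiples of Δ, so every augmentation is possible.

Each augmentation lowers E by Δ, and hence there are at most 2ε/Δ = 2H of them. When (b) ends, either all excesses or all deficits are below Δ, so E < nΔ.

Step (c) makes the pair complementary for the true bounds. It changes each arc flow by less than Δ, and therefore leaves E < (n + m)Δ = ε. ♦

To *reduce the excess to η*, we call halve(ε) for $\varepsilon = 2^{J-1}\eta, \dots, 2\eta, \eta$, where J is the least nonnegative integer with $E \le 2^J\eta$. Figure 2 gives the algorithm.

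```
algorithm capacity-scaling;
begin
    α := 0;  β := u_R;  π := 0;
    x_ij := u_ij if c_ij < 0, and x_ij := 0 otherwise;
    while β − α ≥ 1/K² do
    begin
        W := β − α;  λ := (α + β)/2;
        reduce the excess at λ to W/4, starting from the current pair;
        if σ(π) < 0 then α := λ − W/4 else β := λ + W/4;
    end;
    λ* := the K-fractional number in [α, β];
    solve P(λ*);
end;
```

**Figure 2. The repaired scaling algorithm.**

By Lemma 3, [α, β] always contains $\lambda^*$. Each iteration multiplies its length by 3/4, so there are O(log(nU)) iterations. Lemma 1 then identifies $\lambda^*$. In the kth iteration all flows are integer multiples of $1/(4^kH)$, so their denominators have O(log(nU)) bits.

We next count the calls to halve. The first iteration starts with E = O(mU) and W ≥ 1, so it makes O(log(nU)) calls. After an iteration with length W, the midpoint moves by W/8, which raises E by at most KW/8. The next iteration has length W′ = 3W/4 and starts with

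$$E \le W/4 + KW/8 \le KW'/2.$$

It therefore makes at most $\lceil \log(2K) \rceil$ calls.

To solve $P(\lambda^*)$ with $\lambda^* = p/q$, multiply its supplies and capacities by q. Restart from the initial pair, scaled by q, and reduce the excess to H. This takes O(log(nU)) calls. Every Δ used is an integer, so the flow stays integer. At most H unit augmentations then make it feasible, and hence optimal.

In all, the algorithm makes O(log(2K) log(nU)) calls to halve and at most H further shortest path steps. With Lemma 4, this proves the following.

**Theorem 2.** *The simple equal flow problem can be solved deterministically in O(m(m + n log n) log(2K) log(nU)) time. In particular, (B) holds when K is bounded.*

### 3.5 Random Rounding

The term m in H arises because the rounding errors of all arcs may add up. Random errors largely cancel. Put

$$\tau = \sqrt{nm\ln(4m+2)}, \qquad H = n + \lceil \tau \rceil,$$

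and change halve in two places.

- In (a), round the bounds independently at random, each with expected error zero. Each choice takes O(1) fair coin flips in expectation.
- In (c), restore the true bounds and use Property 2 to find a flow of least total excess complementary with the current π.

**Lemma 5.** *Given a complementary pair with E ≤ 2ε, the modified procedure performs at most 2H shortest path steps and one maximum flow computation. It returns a complementary pair, and E ≤ ε with probability at least 1/2.*

**Proof.** The analysis of (a) and (b) is unchanged. Define $F'_\pi(T)$ like $F_\pi(T)$, but with the rounded bounds. The flow at the end of (b) has total excess below nΔ, so the final π satisfies

$$b(T) - \lambda d(T) - F'_\pi(T) < n\Delta \quad \text{for all } T.$$

By Property 2, it suffices to show that, with probability at least 1/2,

$$F'_\pi(T) - F_\pi(T) \le \tau\Delta \tag{4}$$

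holds simultaneously for all π and T for which $F_\pi(T)$ is defined and finite.

Fix π and T. The left side of (4) is a sum of at most m independent variables of mean zero, each confined to an interval of length Δ. By the inequality of Hoeffding [1963], such a sum exceeds τΔ with probability at most $\exp(-2\tau^2/m) = (4m+2)^{-2n}$.

The sum depends on π only through the signs of the reduced costs, which are affine functions of π. Let Φ(m, n) be the largest number of sign patterns of m affine functions on $\mathbb R^n$. The points with a given pattern form a convex set. A new function splits this set, into at most three parts, only if the set meets its zero hyperplane. Thus

$$\Phi(m, n) \le \Phi(m-1, n) + 2\Phi(m-1, n-1), \qquad \Phi(0, n) = \Phi(m, 0) = 1,$$

and induction gives $\Phi(m, n) \le (2m+1)^n$. With $2^n$ choices of T, there are at most $(4m+2)^n$ distinct sums. So (4) fails for one of them with probability at most $(4m+2)^{-n} \le 1/2$. ♦

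If a call ends with E > ε, we restore the previous pair and repeat it. The expected number of attempts is at most two. The maximum flow takes O(nm log n) time (Sleator and Tarjan [1983]). This is dominated by the shortest path steps, because

$$\sqrt{nm\log n}\,(m + n\log n) \ge 2nm\log n.$$

The rest of Section 3.4 applies with the new value of H, and we obtain our last bound.

**Theorem 3.** *A randomized algorithm, which is always correct, solves the simple equal flow problem in expected time*

$$O\big(\sqrt{nm\log n}\,(m + n\log n)\log(2K)\log(nU)\big).$$

*In particular, (B) holds in expectation when m ≥ n log n log²(2K), and for every K when m ≥ n log³n.*

When m ≥ n log⁵n, this expected time is also O(m(m + n log n) log(2U)), the sharper form printed in the working paper. Here we use $\log(nU) \le \log n \cdot \log(2U)$.

## 4. INTEGER FLOW PROBLEMS

Suppose now that all arc flows must be integers. For integer λ, the problem P(λ) has an integer optimal flow. By convexity, z is minimized over the integers of $[0, u_R]$ at $\lfloor \lambda^* \rfloor$ or at $\lceil \lambda^* \rceil$. We solve these two problems in integers and keep the cheaper solution. The argument of Lemma 2, with q = 1, shows that this solution uses an artificial arc only if (1) has no integer solution.

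Hence the asymptotic bounds of Theorems 1, 2 and 3 also hold for the integer problem, with the same restrictions on when they imply (B).
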